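# Minimax estimation of brain networks under unknown temporal covariance and low-rank artifacts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix normal graphical models improve brain network estimation by learning a temporal covariance shared by all regions. We determine how much of this improvement can survive structured noise. A separable Gaussian signal is recorded on $n$ subjects, $T$ scans and $v$ regions. In each region, the scan-by-subject matrix is altered by an artifact of rank at most $r$, which may have any amplitude and may depend on the signal. Let $T/g$ be a lower bound on the effective rank of the unknown temporal covariance. We prove that the minimax entrywise error for the spatial correlation matrix is of order

$$r\Big/\sqrt{nT/g+n^2\log(1+\min\{T/n,v\})}.$$

The result assumes that this matrix has bounded spectral norm, that $\log v\lesssim n$ and $\sqrt{\log(nv)}\lesssim r\lesssim\min(n,T)$, and that $v\ge\min\{T/r,(n/r)^2\}$. The same expression gives the edge strength needed for network recovery when the inverse correlation matrix has bounded $L_1$ norm. Thus, for an unrestricted temporal covariance, scans beyond the number of subjects add only logarithmically to the worst-case information. A closed-form estimator attains the rate up to the square root of this logarithm.

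**KEYWORDS** functional connectivity, low-rank contamination, matrix normal graphical models, minimax rate, random matrix coupling

## 1 | INTRODUCTION

Networks estimated from functional magnetic resonance imaging (fMRI) are affected by serial correlation and by structured noise from drift, physiology and motion. Kundu and Risk (2021) proposed a Bayesian matrix normal graphical model (BMNGM) for such data, with a sparse spatial precision matrix and an unstructured temporal covariance. They conjectured that weighting by the estimated temporal precision improves the estimated network. They also reported that the method tolerated a nonseparable simulation, and cautioned against using it with very few subjects. Their theorem does not explain these observations. Its temporal prior concentrates at the identity, and its rate is that of the unweighted analysis of Shu and Nan (2019).

Exactly separable data are comparatively well understood. Zhou (2014) and Sun and Khare (2025) give rates under sparsity of both precision factors. Franks *et al.* (2021) remove structural assumptions. For $v\le T$, they show that the effective sample size for the spatial factor in relative spectral norm is $n\min(T,nv)$, up to logarithms. He and Cheng (2026) study the tensor extension. In an exactly separable model, therefore, an unknown temporal covariance costs little until the number of scans reaches the number of subjects times the number of regions.

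Structured noise has mostly been studied separately. Latent variable graphical models allow low-rank confounding across regions (Chandrasekaran *et al.*, 2012). Cellwise robust methods allow corrupted entries in otherwise independent observations (Loh and Tan, 2018). Closest to our formulation is panel regression with interactive fixed effects, where an unknown low-rank matrix is added to a unit-by-time array. Zhu (2019) obtains the rate $(nT)^{-1/2}$ for a regression coefficient without strong factors, under independent Gaussian errors. Armstrong *et al.* (2023) allow heteroskedastic and weakly dependent errors, and obtain that rate when $n$ and $T$ are comparable. Neither allows an arbitrary temporal covariance, which must itself be learned from the corrupted data.

We treat the two difficulties together and find that they interact. Under the conditions of Section 3, rank-$r$ artifacts cause an error of order $r/\sqrt{nT}$ if the temporal covariance is known. If it is unrestricted and $2n\le T\le nv$, the optimal error is instead of order

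$$\frac{r}{n\sqrt{\log(T/n)}}.$$

The effective sample size thus stops growing linearly at $T\approx n$, rather than at $T\approx nv$. The lower bound applies to every procedure, including prewhitening and the BMNGM. It rests on a coupling of a Gaussian matrix with its translate up to a low-rank difference. The upper bound shows that the logarithmic gain is attainable. We also give a closed-form estimator that forgoes only this gain.

## 2 | METHODOLOGY

### 2.1 | Model

The latent $T\times v$ signals of the subjects are independent, with

$$X_i\sim MN(\mathbf 0_{T\times v},\Sigma\otimes\mathcal K),\qquad i=1,\dots,n.$$

Here $n,v\ge2$, and $\Sigma$ and $\mathcal K$ are unknown positive definite matrices. Let $\sigma_j^2=\Sigma_{jj}$, let $R=(\rho_{jk})$ be the correlation matrix of $\Sigma$, and put $\Theta=R^{-1}$. The edges of the network are the nonzero off-diagonal entries of $\Theta$.

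Write $\mathcal K=LL^\top$ with $L$ lower triangular. Collecting region $j$ across subjects gives a $T\times n$ matrix $\sigma_jLZ_j$. The $nT$ vectors $(Z_1(t,i),\dots,Z_v(t,i))$ are independent $N(0,R)$. We observe

$$Y_j=\sigma_jLZ_j+A_j,\qquad \operatorname{rank}(A_j)\le r,\qquad j=1,\dots,v. \tag{1}$$

As in strong contamination models (Diakonikolas and Kane, 2023), the artifacts may have any joint distribution with the signals. Model (1) covers the following, separately in each region:

- noise in an unknown $r$-dimensional space of time courses, with subject-specific coefficients;
- $r$ arbitrarily corrupted scans, or $r$ arbitrarily corrupted subjects;
- $r$ unobserved subject-level confounders with arbitrary effects over time;
- a regional temporal filter $L_j$ with $\operatorname{rank}(L_j-L)\le r$.

The last case is a nonseparable Gaussian model. Its artifact $\sigma_j(L_j-L)Z_j$ depends on the signal.

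### 2.2 | A trimmed eigenvalue estimator

Write $\operatorname{sym}(B)=(B+B^\top)/2$. For matrices $U,V$ of equal size with $p$ rows, define

$$\ell_a(U,V)=\inf\{\ell:\ \ell VV^\top-\operatorname{sym}(UV^\top)\text{ has at least }a\text{ positive eigenvalues}\}.$$

When $VV^\top$ is nonsingular, $\ell_1\le\dots\le\ell_p$ are generalized eigenvalues. They are matrix analogues of the slopes in median-of-slopes regression (Martin *et al.*, 1989). By Sylvester's law of inertia, they do not change when $U$ and $V$ are multiplied on the left by the same invertible matrix. They also satisfy a version of the classical interlacing inequality. All proofs are in the Appendix.

**Lemma 1.** *If $\tilde U-U$ and $\tilde V-V$ have rank at most $r$, then for $2r<a\le p-2r$,*

$$\ell_{a-2r}(U,V)\le\ell_a(\tilde U,\tilde V)\le\ell_{a+2r}(U,V).$$

Let $g\in[1,T]$ satisfy $\|\mathcal K\|\le g\operatorname{tr}(\mathcal K)/T$, where $\|\cdot\|$ is the spectral norm. The choice $g=T$ is always valid. If $T/g\ge2n$, put $\bar Y_j=Y_j^\top$ and $p=n$. Otherwise, let $\bar Y_j$ consist of the first $p=\min(T,\lfloor n/2\rfloor)$ rows of $Y_j$. With $q=\lfloor p/4\rfloor$, define

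$$\hat\beta_{jk}=\frac1{p-2q}\sum_{a=q+1}^{p-q}\ell_a(\bar Y_j,\bar Y_k),\qquad
\hat\rho_{jk}=\operatorname{sign}(\hat\beta_{jk})\sqrt{(\hat\beta_{jk}\hat\beta_{kj})_+}. \tag{2}$$

Set $\hat\rho_{jj}=1$ and $\hat R=(\hat\rho_{jk})$. If $8r\le p$, Lemma 1 shows that the terms in (2) are almost surely finite. The estimator does not use $r$.

### 2.3 | Computational algorithm

Computing $\hat R$ requires $v(v-1)$ generalized eigenvalue problems of order $p$. To obtain a network, we apply the CLIME program of Cai *et al.* (2011) to the robust correlations, following Loh and Tan (2018). Given an entrywise error bound $\varepsilon$ and a bound $M$ on the maximum absolute column sum $\|\Theta\|_1$, solve

$$\hat\theta_j\in\arg\min\{|\theta|_1:\ |\hat R\theta-e_j|_\infty\le M\varepsilon\},\qquad j=1,\dots,v. \tag{3}$$

Retain the entries whose absolute value exceeds $2M^2\varepsilon$.

## 3 | THEORETICAL PROPERTIES

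Let $|\cdot|_\infty$ be the entrywise maximum norm, and put

$$m=\min(n,T),\qquad N_0=n\max(m,T/g),\qquad N=\frac{nT}{g}+n^2\log\big(1+\min\{T/n,v\}\big).$$

Fix $\nu\ge2$. The letters $c,C$ denote positive constants depending at most on $\nu$, and $\asymp$ denotes equality up to such constants. Note that $N_0\le CN$. In the following conditions, $c_0$ is sufficiently small and $C_0$ is sufficiently large, depending only on $\nu$.

(**C1**): $\|R\|\le\nu$.

(**C2**): $\|\mathcal K\|\le g\operatorname{tr}(\mathcal K)/T$.

(**C3**): $n\ge C_0\log v$ and $C_0\sqrt{\log(nv)}\le r\le c_0m$.

(**C4**): $v\ge\min\{T/r,(n/r)^2\}$.

When $\mathcal K$ has unit diagonal, $g$ is the dependence parameter $g_2$ of Shu and Nan (2019) and Kundu and Risk (2021).

Consider all laws (1) satisfying (**C1**) and (**C2**). The minimax error $\varepsilon^*$ is the infimum of the numbers $\varepsilon$ for which some estimator $\tilde R$ satisfies $P(|\tilde R-R|_\infty\le\varepsilon)\ge0.9$ under each of these laws.

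**Theorem 1.** *Suppose (**C3**) holds.*

*(i) There are a number $\rho_*\in[cr/\sqrt N,1/2]$ and a prior on matrices $\mathcal K$ satisfying (**C2**) for which the following two marginal laws of the data are within total variation distance $1/4$:*

- *$R=I$, with suitable artifacts of rank at most $r$;*
- *$R=I+\rho_*(e_1e_2^\top+e_2e_1^\top)$, with no artifacts.*

*(ii) If (**C4**) also holds, there is an estimator $\tilde R$, depending on $(r,g,\nu)$, such that under (**C1**) and (**C2**),*

$$P\big(|\tilde R-R|_\infty\le Cr/\sqrt N\big)\ge0.9.$$

*Consequently, under (**C3**) and (**C4**), $\varepsilon^*\asymp r/\sqrt N$.*

If $\mathcal K$ were known, multiplication by $L^{-1}$ would preserve the ranks of the artifacts and give $g=1$, for which $N\asymp nT$. The term $nT/g$ can be attained without any temporal weighting. Theorem 1 identifies the further worst-case gain from learning $\mathcal K$ as $n^2\log(1+\min\{T/n,v\})$.

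The estimator in part (ii) solves a feasibility problem for which we have no efficient algorithm. The next result concerns the explicit estimator.

**Theorem 2.** *Suppose (**C2**) holds and $0\le r\le m/24$. For every $R$ and every $x>0$, the estimator (2) satisfies*

$$|\hat R-R|_\infty\le\frac{160(r+x)}{\sqrt{N_0}}$$

*with probability at least $1-2v^2e^{-x^2/2}-ve^{-cn}$, where $c$ is universal.*

Under (**C3**), this is minimax up to a factor $C\sqrt{\log(e+\min\{T/n,v\})}$. It is minimax up to a constant if $T/n$ or $g$ is bounded.

**Corollary 1.** *Assume (**C1**)–(**C4**) and $\|\Theta\|_1\le M$, where $M\ge2$. Suppose every edge has $|\Theta_{jk}|>CM^2r/\sqrt N$. Then (3), applied to $\tilde R$, recovers the network and its signs with probability at least $0.9$. No procedure has this guarantee over all such networks with edges of strength at least $cr/\sqrt N$.*

The upper bound also holds for $\hat R$, with $N_0$ in place of $N$. No irrepresentability condition is needed. The next statement treats very small and very large $r$.

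**Proposition 1.** *If $n\ge C_0\log v$, then $\varepsilon^*\ge c\sqrt{\log(v)/(nT)}$ for every $r\ge0$. If $r\ge m/4$, then $\varepsilon^*\ge1/4$.*

The main tool for Theorem 1(i) is the following coupling. A matrix is called standard Gaussian if its entries are independent $N(0,1)$.

**Lemma 2.** *Let $B$ be a fixed real matrix whose smaller dimension is $d$. Let $\kappa\ge1$ be an integer with $\|B\|\le\kappa/(6\sqrt d)$. There is a coupling of standard Gaussian matrices $G,G'$ such that*

$$P\{\operatorname{rank}(G'-G-B)>33\kappa\}\le2de^{-\kappa^2}.$$

The shift $B$ may have full rank, and the laws of $G$ and $G+B$ may be nearly singular.

## 4 | IMPLICATIONS FOR THE HUMAN CONNECTOME PROJECT DESIGN

The high fluid intelligence group analyzed by Kundu and Risk (2021) has $n=137$, $T=1200$ and $v=360$. With no restriction on $\mathcal K$, the formula gives $N\approx43{,}000$, compared with $nT=164{,}400$. Doubling the scan length increases $N$ by about 28%. Doubling the number of subjects, for the same total scanner time, nearly triples it.

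These figures only illustrate the formula. Our constants are not optimized, and we do not claim that (**C3**) holds numerically at these dimensions.

## 5 | DISCUSSION

Under exact separability, all $nv$ time series help to estimate the temporal covariance. When every region carries its own low-rank artifact, small errors can agree across regions and do not average out. They can imitate a change in $\mathcal K$ that creates an edge. Theorem 1 quantifies this effect, and gives one reason why temporal weighting may need many subjects even when regions are plentiful.

The lower bound is a worst-case statement. It uses signal-dependent artifacts and, when $T\gg\max(n,T/g)$, nonstationary and ill-conditioned temporal covariances. Stationarity, or independence between artifacts and signal, may permit better rates. Artifacts with an unrelated time course in every subject generally have high rank and are not covered. The sharp rate outside (**C3**) and (**C4**) is not fully determined here. It also remains open whether the logarithmic gain can be attained in polynomial time.

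## APPENDIX: PROOFS

We use the following standard facts (Vershynin, 2018).

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$.
- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. Its expected norm is at most $\sqrt a+\sqrt b$.
- For a standard Gaussian vector $z$, the Hanson–Wright inequality gives $|z^\top\Delta z-\operatorname{tr}\Delta|\le C(\sqrt x\|\Delta\|_F+x\|\Delta\|)$ with probability at least $1-2e^{-x}$.

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_*$ for the nuclear norm. All projections are orthogonal.

### A.1 | Proofs of Lemma 1 and Theorem 2

For each $\ell$, the quadratic forms defined by $(U,V)$ and $(\tilde U,\tilde V)$ agree on

$$\{x:\ x^\top(\tilde U-U)=0,\ x^\top(\tilde V-V)=0\}.$$

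This subspace has codimension at most $2r$. The numbers of positive eigenvalues therefore differ by at most $2r$, which proves Lemma 1.

For Theorem 2, fix $j\ne k$ and put $\rho=\rho_{jk}$. Remove the scales and the common left factor from the artifact-free versions of $\bar Y_k$ and $\bar Y_j$. They become

$$V=G\Gamma^{1/2},\qquad U=\rho V+\sqrt{1-\rho^2}\,G'\Gamma^{1/2},$$

where $G,G'$ are independent standard Gaussian matrices. Here $\Gamma=\mathcal K/\|\mathcal K\|$ if $T/g\ge2n$, and $\Gamma=I_n$ otherwise. In both cases, with $\gamma=\operatorname{tr}\Gamma$,

$$\|\Gamma\|=1,\qquad\gamma\ge\max(2p,n),\qquad p\ge m/3\ge8r,\qquad\gamma p\ge N_0/6.$$

The inequality of Gordon (1985) gives $\mathbb E s_{\min}(V)\ge\mathbb E|\Gamma^{1/2}z|_2-\sqrt p$. By the Gaussian Poincaré inequality, the right side is at least $\sqrt{\gamma-1}-\sqrt p$. Hence $s_{\min}(V)\ge\sqrt\gamma/4$ except with probability $e^{-cn}$, when $n\ge100$. For smaller $n$, the theorem is vacuous once $c$ is small enough.

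Condition on such a $V$, and put $W=VV^\top$. The generalized eigenvalues of $(U,V)$ are $\rho+\sqrt{1-\rho^2}\,\mu_a$, where $\mu_1\le\dots\le\mu_p$ are the eigenvalues of

$$\Xi=\operatorname{sym}\big(W^{-1/2}G'\Gamma^{1/2}V^\top W^{-1/2}\big).$$

The matrix $V^\top W^{-1/2}$ has orthonormal columns. Thus $G'\mapsto\Xi$ is $4/\sqrt\gamma$-Lipschitz in Frobenius norm, and $\mathbb E\|\Xi\|\le8\sqrt{p/\gamma}$.

For $s\in\{-2r,0,2r\}$, let $\tau_s=(p-2q)^{-1}\sum_{a=q+1}^{p-q}\mu_{a+s}$. By the Hoffman–Wielandt inequality, each $\tau_s$ is $6/\sqrt{\gamma p}$-Lipschitz in $G'$. The function $\tau_0$ is odd in $G'$, so it has mean zero. Also $|\tau_{\pm2r}-\tau_0|\le8r\|\Xi\|/p$. Therefore, except with probability $2e^{-x^2/2}$,

$$-\frac{64r+6x}{\sqrt{\gamma p}}\le\tau_{-2r}\le\tau_{2r}\le\frac{64r+6x}{\sqrt{\gamma p}}.$$

On this event, Lemma 1 gives $|\hat\beta_{jk}\sigma_k/\sigma_j-\rho|\le160(r+x)/\sqrt{N_0}$ for every choice of artifacts. Finally, $\hat\rho_{jk}$ lies between $\hat\beta_{jk}\sigma_k/\sigma_j$ and $\hat\beta_{kj}\sigma_j/\sigma_k$. A union bound completes the proof. ∎

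### A.2 | Proof of Lemma 2

**Step 1: reduction to a scalar shift.** By the singular value decomposition, we may take $B$ to be $d\times d$ and diagonal, coupling all other entries identically. If $d$ is odd, ignoring the last diagonal entry costs one unit of rank. We therefore work in dimension $2h$, where $h=\lfloor d/2\rfloor$, and may assume $h\ge1$.

Put $\beta=\kappa/(12\sqrt d)$. Each $2\times2$ diagonal block of $B$ has the form $xI+y\operatorname{diag}(1,-1)$ with $|x|,|y|\le2\beta$. The rotations through $\theta$ and $-\theta$ sum to $2\cos(\theta)I$. It follows that $B=\beta(O_1+O_2+O_3+O_4)$ for orthogonal matrices $O_i$.

By orthogonal invariance and by chaining four couplings, it suffices to treat $B=\beta I_{2h}$. We must obtain rank at most $8\kappa$ with failure probability at most $he^{-\kappa^2}$.

Identify a complex Hermitian $h\times h$ matrix $H=P+iQ$ with the real matrix

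$$\begin{pmatrix}P&-Q\\Q&P\end{pmatrix}.$$

This identification doubles rank, and its image is a subspace containing $I_{2h}$. The projection of $G$ on this subspace has density proportional to $\exp(-\operatorname{tr}H^2)$, so it follows the Gaussian unitary ensemble (GUE). We leave the orthogonal component unchanged. It remains to couple GUE matrices $H,H'$ so that $\operatorname{rank}(H'-H-\beta I)\le4\kappa$.

**Step 2: short intervals contain few eigenvalues.** The GUE eigenvalues form a determinantal process with kernel $\sum_{i<h}\varphi_i(x)\varphi_i(y)$, where the $\varphi_i$ are the orthonormal Hermite functions (Anderson *et al.*, 2010). The number of eigenvalues in an interval $\mathcal I$ is distributed as a sum of independent Bernoulli variables. Their means $\pi_1\ge\dots\ge\pi_h$ are the eigenvalues of the matrix $(\int_{\mathcal I}\varphi_i\varphi_j)_{i,j<h}$ (Hough *et al.*, 2006).

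Let $f$ lie in the span of $\varphi_0,\dots,\varphi_{h-1}$. The identity

$$\varphi_i'=\sqrt{i/2}\,\varphi_{i-1}-\sqrt{(i+1)/2}\,\varphi_{i+1}$$

gives $\|f^{(a)}\|_{L^2(\mathbb R)}\le(2\sqrt h)^a\|f\|_{L^2(\mathbb R)}$ for $a<h$.

Suppose $\mathcal I$ has length $\beta$, and $f,\dots,f^{(a-1)}$ vanish at its left endpoint. Taylor's formula and Young's convolution inequality give

$$\|f\|_{L^2(\mathcal I)}\le\frac{\beta^a}{a!}\|f^{(a)}\|_{L^2(\mathcal I)}.$$

These are $a$ linear constraints on $f$. The min–max principle therefore yields

$$\pi_{a+1}\le(2e\beta\sqrt h/a)^{2a}\le e^{-2a},\qquad\kappa\le a<h.$$

Thus $u_{\mathcal I}=\sum_{a>\kappa}\pi_a\le e^{-\kappa}$. A count above $2\kappa$ requires at least $\kappa+1$ successes among the indices above $\kappa$. Its probability is at most $u_{\mathcal I}^{\kappa+1}\le e^{-\kappa^2}u_{\mathcal I}$.

Partition $\mathbb R$ into half-open intervals of length $\beta$. Since $\sum_{\mathcal I}u_{\mathcal I}\le h$, every interval contains at most $2\kappa$ eigenvalues, except with probability $he^{-\kappa^2}$. On this event the ordered eigenvalues satisfy

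$$\lambda_{i+4\kappa}>\lambda_i+\beta\qquad\text{whenever }i+4\kappa\le h. \tag{4}$$

**Step 3: shifting the spectrum.** Assume (4), and group the eigenvalues by their index modulo $4\kappa$. The members $\mu_i$ of one group are more than $\beta$ apart. We may therefore define a real vector $w$ by

$$w_i^2=\beta\prod_{j\ne i}\Big(1-\frac{\beta}{\mu_i-\mu_j}\Big)>0.$$

The characteristic polynomial of $\operatorname{diag}(\mu)+ww^\top$ is

$$\prod_j(x-\mu_j)\Big\{1-\sum_i\frac{w_i^2}{x-\mu_i}\Big\}.$$

It agrees with $\prod_j(x-\mu_j-\beta)$ at every $\mu_i$. Both polynomials are monic, so they are equal. This is the classical inverse problem for a rank-one update.

Combining the groups gives an orthogonal matrix $O$ and a matrix $P_0$ of rank at most $4\kappa$, both functions of $\lambda$, such that

$$\operatorname{diag}(\lambda)+P_0=O\operatorname{diag}(\lambda)O^\top+\beta I.$$

Set $O=I$ when (4) fails. Let $\mathsf U$ be an independent Haar unitary matrix, and put

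$$H=\mathsf UO\operatorname{diag}(\lambda)O^\top\mathsf U^*,\qquad H'=\mathsf U\operatorname{diag}(\lambda)\mathsf U^*.$$

Both matrices have the GUE law. Under (4), $H'-H-\beta I=-\mathsf UP_0\mathsf U^*$, as required. ∎

The construction can be chosen measurably in $B$, so it may be applied conditionally.

### A.3 | Proof of Theorem 1(i)

Put $\kappa=\lfloor r/66\rfloor$ and $\delta=cr/\sqrt N\le1/2$, with $c$ small. Consider arrays $W=[W_1,\dots,W_v]$ of $T\times n$ matrices. A row has *type 0* if it is standard Gaussian. It has *type $\delta$* if it is distributed as a type 0 row after $\delta$ times its region 1 part is added to its region 2 part. Type $\delta$ corresponds to $\rho_*=\delta/\sqrt{1+\delta^2}$.

Define

$$t_0=\min\{T,\lceil8\max(n,T/g)\rceil\},\qquad T_1=\min\{T,\max(t_0,nv)\}.$$

Divide the first $T_1$ rows into consecutive blocks $b=0,\dots,J$ of sizes $2^bt_0$, the last possibly shorter. Then

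$$nt_0\le9N_0\le CN,\qquad J\le\log_2(1+\min\{T/n,v\}),\qquad n^2J\le2N. \tag{5}$$

Let $\mathcal G$ be the group of unit lower triangular $T\times T$ matrices whose first $t_0$ rows are those of the identity.

**Step 1: a coupling.** We construct $W^0$ with independent type 0 rows, $W^1$ with independent type $\delta$ rows, and a random $U\in\mathcal G$, such that

$$P\{\operatorname{rank}(W_l^1-UW_l^0)\le r\text{ for all }l\}\ge7/8. \tag{6}$$

Starting from $W=W^0$, we convert the rows in four stages. After each stage, the rows are independent and each has type 0 or type $\delta$.

The first stage converts the odd blocks. The second converts the even blocks with $b\ge2$. Let $\mathcal B$ be the set of blocks being converted, so that $b-1\notin\mathcal B$ whenever $b\in\mathcal B$. Superscripts in parentheses denote blocks. For $b\in\mathcal B$, put

$$F_b=[W_1^{(b-1)},W_2^{(b-1)}],\qquad D_b=[0,\delta W_1^{(b)}]F_b^+,$$

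where $F_b^+$ is the pseudoinverse. The matrix $F_b$ has full column rank almost surely.

Let $U_{\mathcal B}\in\mathcal G$ add $D_b$ times block $b-1$ to block $b$, for each $b\in\mathcal B$. On these blocks it fixes region 1 and adds $\delta W_1$ to region 2. To each region $l\ge3$, it adds a matrix $B_l$ with blocks $D_bW_l^{(b-1)}$.

Block $b-1$ has $s\ge8n$ rows. Except with probability $Ce^{-cn}$, we have $\|F_b^+\|\le C/\sqrt s$ and $\|W_1^{(b)}\|\le C\sqrt s$. Region $l$ is independent of regions 1 and 2. Hence the projection of $W_l^{(b-1)}$ on the $2n$-dimensional column space of $F_b$ has norm at most $C\sqrt n$, with the same exceptional probability. By (5), except with probability $CvJe^{-cn}$,

$$\|B_l\|\le C\delta\sqrt{nJ}\le\kappa/(6\sqrt n)\qquad\text{for all }l\ge3.$$

Now condition on regions 1 and 2 and on all rows outside $\mathcal B$. The matrices $B_l$ are then fixed. The parts of the $W_l$, $l\ge3$, lying in $\mathcal B$ remain independent and standard Gaussian. Apply Lemma 2 to each of them independently, and replace it by its coupled copy. If the bound on $B_l$ fails, leave that part unchanged. Replace $W_2$ by $U_{\mathcal B}W_2$.

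The new array has the required law. Outside the exceptional events, it differs from $U_{\mathcal B}W$ by rank at most $33\kappa$ in each region $l\ge3$, and agrees with it in regions 1 and 2.

The third stage converts block 0. Condition on everything except $G=W_2^{(0)}$, and apply Lemma 2 with $B=-\delta W_1^{(0)}$. Except with probability $Ce^{-cn}$,

$$\|B\|\sqrt{\min(n,t_0)}\le C\delta\sqrt{nt_0}\le\kappa/6.$$

Take $G'=G$ if this bound fails. Replacing $G$ by $G'+\delta W_1^{(0)}$ gives the required law. Outside the exceptional events, it changes region 2 by rank at most $33\kappa$.

The fourth stage converts any rows beyond $T_1$. If there are such rows, then $T_1\ge nv$. The matrix $F$ formed by the first $T_1$ rows of the entire array then has full column rank. Add

$$[0,\delta W_1^{\rm tail},0,\dots,0]F^+$$

times those rows to the remaining rows. This is an element of $\mathcal G$, and it converts the remaining rows exactly.

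Let $U$ be the product of the row operations. Each region incurs at most two errors of rank $33\kappa$. The total failure probability is at most $Cv(J+1)e^{-cn}+4nve^{-\kappa^2}$. By (**C3**) and (5), this is at most $1/8$, which proves (6).

**Step 2: absorbing $U$ into the temporal covariance.** This is an explicit form of the Hunt–Stein averaging argument (Lehmann and Romano, 2005). Let $L_h\in\mathcal G$ be independent of the coupling. Its free entries $(s,t)$ are independent and uniform on $[-h^{s-t},h^{s-t}]$.

For fixed $U\in\mathcal G$, the map $L\mapsto LU$ preserves Lebesgue measure on the free entries. On the support of $L_h$, it changes entry $(s,t)$ by

$$\sum_{t<u\le s}L_{su}U_{ut}=O(h^{s-t-1}).$$

The total variation distance between $L_hU$ and $L_h$ therefore tends to zero as $h\to\infty$. By dominated convergence, we can fix $h$ so that the laws of $(L_hU,U,W^0,W^1)$ and $(L_h,U,W^0,W^1)$ are within $1/8$.

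Let $D=\operatorname{diag}(I_{t_0},\eta I_{T-t_0})$ and $\mathcal K=DL_hL_h^\top D$. If $t_0=T$, then $\mathcal K=I$. Otherwise $gt_0/T\ge8$, and $\mathcal K\to\operatorname{diag}(I_{t_0},0)$ uniformly on the support of $L_h$ as $\eta\to0$. Thus (**C2**) holds throughout the support for a small fixed $\eta>0$.

Put $\Delta_l=U^{-1}W_l^1-W_l^0$ on the event in (6), and $\Delta_l=0$ otherwise. Compare the two data sets

$$Y_l^0=DL_hW_l^0+DL_h\Delta_l,\qquad Y_l^1=DL_hW_l^1.$$

Given $L_h$, the first follows (1) with $R=I$. The second follows (1) with correlation $\rho_*$ and no artifacts. Replacing $L_h$ by $L_hU$ in $Y^0$ changes its law by at most $1/8$. After this replacement, it equals $Y^1$ on the event in (6). The two laws are therefore within $1/4$. ∎

In particular, $\varepsilon^*\ge\rho_*/2$.

### A.4 | Proof of Theorem 1(ii)

Theorem 2, with $x=C\sqrt{\log v}$, gives error $Cr/\sqrt{N_0}$. Put $y=\min\{T/n,v\}$. If $y\le16$, then $N\le CN_0$ and we are done.

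Otherwise, (**C4**) gives $\min(T,rv)/n\ge\sqrt y>4$. In this proof, define

$$J=\big\lfloor\tfrac12\log_2\{\min(T,rv)/n\}\big\rfloor\ge c\log(1+y).$$

Then $N\le C\max(N_0,n^2J)$. It suffices to construct an estimator with error $Cr/(n\sqrt J)$, and to use whichever of the two has the smaller bound.

Put $t_b=2^bn$ for $1\le b\le J$, and keep only the first $t=t_J$ scans. We have

$$Jt\le4^Jn\le rv,\qquad J\le\log v. \tag{7}$$

**Step 1: the estimator.** Consider an array $Z=[Z_1,\dots,Z_v]$ of $t\times n$ matrices. Let $Z_{jb}$ consist of the first $t_b$ rows of $Z_j$. Let $V_{jb}$ be $Z_{jb}/\sqrt{t_b}$, padded with zero rows to size $t\times n$. Put

$$V_j=[V_{j1},\dots,V_{jJ}],\qquad\Delta_{jk}=\operatorname{sym}(V_jV_k^\top).$$

For a symmetric $t\times t$ matrix $\Delta$, define

$$f_\Delta(G)=\sup_\Pi\big|\operatorname{tr}\big[(I-\Pi)\{G^\top\Delta G-(\operatorname{tr}\Delta)I\}\big]\big|,\qquad F_\Delta(Z)=\frac1v\sum_lf_\Delta(Z_l).$$

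The supremum is over projections of rank $2r$ in $\mathbb R^n$.

Call $(Z,R)$ *regular* if the following hold for all $j,k,b$, including $j=k$, and for all symmetric $\Delta$:

$$r\|V_{jb}^\top V_{kb}-\rho_{jk}I\|+|\operatorname{tr}(V_{jb}^\top V_{kb}-\rho_{jk}I)|\le C_1r2^{-b/2}, \tag{8}$$

$$F_\Delta(Z)\le C_1\Big\{\Big(r\sqrt n+\sqrt{nt\operatorname{rank}(\Delta)/v}\Big)\|\Delta\|_F+rn\|\Delta\|\Big\}, \tag{9}$$

$$F_{\Delta_{jk}}(Z)\le C_1rn\sqrt J. \tag{10}$$

The constant $C_1=C_1(\nu)$ is chosen in Step 2.

For $a\le b$, we have $V_{ja}^\top V_{jb}=2^{-(b-a)/2}V_{ja}^\top V_{ja}$. Under (8), the blocks of $V_j^\top V_j$ thus decay geometrically away from the diagonal. Consequently,

$$\|V_j\|\le C,\qquad\|\Delta_{jk}\|\le C,\qquad\|\Delta_{jk}\|_F\le C\sqrt{nJ},\qquad|\operatorname{tr}\Delta_{jk}|\le CnJ\le Ct. \tag{11}$$

The logarithmic gain comes from the fact that the bound on $\|V_j\|$ does not grow with $J$.

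An *explanation* of the data consists of a regular pair $(Z',R')$, with $R'$ a correlation matrix, an invertible lower triangular $L'$, and positive numbers $\sigma_l'$, such that

$$\operatorname{rank}(Y_l-\sigma_l'L'Z_l')\le r\qquad\text{for all }l.$$

Let $\tilde\rho_{jk}$ be the infimum of $\rho_{jk}'$ over all explanations, and take $\tilde R=I$ if there are none. The defining conditions are semialgebraic, so $\tilde R$ is measurable. Searching for a well-behaved explanation follows the resilience approach of Steinhardt *et al.* (2018).

**Step 2: the true pair is regular with probability at least $0.9$.** Take $x=C\log v$ with $C$ large. By (**C3**), $x\le\min(n,r^2)$.

Apply the Hanson–Wright inequality directly to the trace in (8). For the spectral norm, apply it on a $1/4$-net of the unit sphere in $\mathbb R^n$. The resulting bounds are $C\sqrt{nx/t_b}$ and $C\sqrt{n/t_b}$, respectively. A union bound over $j,k,b$ gives (8).

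For fixed $\Delta$,

$$f_\Delta(G)\le|\operatorname{tr}(G^\top\Delta G)-n\operatorname{tr}\Delta|+2r\|G^\top\Delta G-(\operatorname{tr}\Delta)I\|.$$

For standard Gaussian $G$, the same two applications of Hanson–Wright show that

$$f_\Delta(G)\le C(r\sqrt n\|\Delta\|_F+rn\|\Delta\|), \tag{12}$$

both in expectation and with probability at least $1-Ce^{-x}$.

*Verification of (9).* Since $t\le nv$, the event $\|Z\|\le3\sqrt{\nu nv}$ has probability at least $1-2e^{-nv/2}$. For two arrays satisfying this bound,

$$|F_\Delta(Z)-F_\Delta(Z')|\le v^{-1}\|\Delta(Z+Z')\|_F\|Z-Z'\|_F\le C\sqrt{n/v}\,\|\Delta\|_F\|Z-Z'\|_F.$$

Extend $F_\Delta$ from this set to all arrays with the same Lipschitz constant. By Markov's inequality, the extension has a median at most $4\mathbb EF_\Delta(Z)$. The array $Z$ is a $\sqrt\nu$-Lipschitz image of a standard Gaussian array.

Fix $1\le s\le t$, and define the norm

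$$\|\Delta\|_{(s)}=\big(r\sqrt n+\sqrt{nts/v}\big)\|\Delta\|_F+rn\|\Delta\|.$$

For any prescribed constant $C'$, Gaussian concentration and (12) give $F_\Delta(Z)\le C\|\Delta\|_{(s)}$ on the event above, except with probability $e^{-C'st}$.

The symmetric matrices with rank at most $s$ and $\|\Delta\|_{(s)}\le1$ have a $1/4$-net of size $e^{Cst}$ in this norm. To construct it, write $\Delta=Q\operatorname{diag}(\lambda)Q^\top$, where $Q$ has $s$ orthonormal columns. As in Candès and Plan (2011), cover the factors separately. Use a $1/12$-net for $Q$ in spectral norm and a $1/12$-net for $\lambda$ in the norm induced by $\|\cdot\|_{(s)}$.

The approximation error has rank at most $2s$. Its spectral decomposition splits it into two matrices of rank at most $s$, each of norm at most $1/4$. Since $F_\Delta$ is a seminorm in $\Delta$, its supremum is at most twice its maximum on the net. A union bound over the nets and over $s$ proves (9).

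*Verification of (10).* Fix $j,k$ and put $\Delta=\Delta_{jk}$. Write

$$Z_l=\hat Z_l+\sqrt{1-h_l^2}\,G_l,\qquad\hat Z_l=\mathbb E(Z_l\mid Z_j,Z_k).$$

Here $G_l$ is standard Gaussian and independent of $(Z_j,Z_k)$, and $\hat Z_l$ has independent $N(0,h_l^2)$ entries.

If $z\sim N(0,R)$ and $u^\top z$ has unit variance, then $\sum_l\operatorname{cov}(z_l,u^\top z)^2=u^\top R^2u\le\nu$. Applying this to an orthonormal basis of the span of $z_j,z_k$ gives $\sum_lh_l^2\le2\nu$.

Except with probability $Ce^{-x}$, we have $\|\hat Z_l\|\le Ch_l\sqrt t$. Condition on values of $(Z_j,Z_k)$ satisfying this bound and (11). Except with conditional probability $Ce^{-x}$, (12) holds for $G_l$, and

$$|\operatorname{tr}(\hat Z_l^\top\Delta G_l)|+2r\|\hat Z_l^\top\Delta G_l\|\le Crh_l\sqrt{nt}.$$

Expanding $Z_l^\top\Delta Z_l$ now gives

$$
\begin{aligned}
f_\Delta(Z_l)&\le f_\Delta(G_l)+nh_l^2|\operatorname{tr}\Delta|+n\|\Delta\|\|\hat Z_l\|^2+Crh_l\sqrt{nt}\\
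&\le C\big(rn\sqrt J+h_l^2nt+rh_l\sqrt{nt}\big).
\end{aligned}
$$

Average over $l$, and use $t/v\le r\le n$. This gives (10). A union bound over $j,k,l$ completes Step 2.

It remains to prove, deterministically, that any two explanations satisfy $|R-R'|_\infty\le Cr/(n\sqrt J)$. Primes will denote quantities formed from the second explanation.

**Step 3: temporal matrices shared by two explanations.** There are an invertible lower triangular $\Lambda$ and numbers $a_l>0$ such that

$$\operatorname{rank}(Z_l'-a_l\Lambda Z_l)\le2r. \tag{13}$$

Rescale $\Lambda$ so that $1$ is a median of the $a_l$. Choose projections $\Pi_l$ of rank $2r$ with $(Z_l'-a_l\Lambda Z_l)(I-\Pi_l)=0$.

Put $w_l=\min(1,a_l^2)$ and $w_l'=\min(1,a_l^{-2})$. Each set of weights sums to at least $v/2$, and $w_l'a_l^2=w_l$. Define

$$S=\frac{\sum_lw_lZ_l(I-\Pi_l)Z_l^\top}{(n-2r)\sum_lw_l},$$

and define $S'$ in the same way from $Z'$ and $w'$. Then $S'$ is a positive multiple of $\Lambda S\Lambda^\top$. Keeping the weights fixed, rescale $\Lambda$ and the $a_l$ again so that (13) still holds and

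$$S'=\Lambda S\Lambda^\top. \tag{14}$$

We have $|\langle S-I,\Delta\rangle|\le4F_\Delta(Z)/n$. By (7) and (9),

$$|\langle S-I,\Delta\rangle|\le C\Big\{\Big(\sqrt r+\sqrt{\frac{r\operatorname{rank}\Delta}{nJ}}\Big)\|\Delta\|_F+r\|\Delta\|\Big\}. \tag{15}$$

Decompose $S-I=E+E_{\rm out}$ spectrally, where $E_{\rm out}$ contains the $s$ eigenvalues of absolute value greater than $1/2$. Taking $\Delta=\operatorname{sign}(E_{\rm out})$ in (15) gives

$$s/2\le\|E_{\rm out}\|_*\le C\big(\sqrt{rs}+s\sqrt{r/n}+r\big).$$

Since $r/n\le c_0$ is small,

$$\|E\|\le1/2,\qquad\operatorname{rank}(E_{\rm out})\le Cr,\qquad\|E_{\rm out}\|_*\le Cr. \tag{16}$$

In particular, (15) also holds with $E$ in place of $S-I$.

Apply it to $\Delta=\operatorname{sym}(EV_jV_j^\top)$. This matrix has rank at most $2nJ$, spectral norm at most $C$, and Frobenius norm at most $C\|EV_j\|_F$. Since $\langle E,\Delta\rangle=\|EV_j\|_F^2$, we obtain

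$$\|EV_j\|_F^2\le C\sqrt r\|EV_j\|_F+Cr.$$

Together with (10), (11) and (16), this yields

$$\|EV_j\|_F^2\le Cr,\qquad|\langle E,\Delta_{jk}\rangle|\le Cr\sqrt J. \tag{17}$$

The same bounds hold for the primed quantities.

**Step 4: comparison over all dyadic scales.** Fix $j,k$. Let $E_b$ and $\Lambda_b$ denote leading $t_b\times t_b$ blocks, and put

$$H_b=t_b^{-1}Z_{jb}^\top(I+E_b)^{-1}Z_{kb},\qquad D_b=H_b-V_{jb}^\top V_{kb}.$$

We have $\|(I+E_b)^{-1}\|\le2$ and

$$(I+E_b)^{-1}-I=-(I+E_b)^{-1}E_b=-E_b+E_b(I+E_b)^{-1}E_b.$$

The first identity gives $\|D_b\|_F\le C\|EV_{kb}\|_F$. By Cauchy–Schwarz and (17), $\sum_b\|D_b\|_F\le C\sqrt{rJ}$. The second identity gives

$$\Big|\sum_b\operatorname{tr}D_b\Big|\le|\langle E,\Delta_{jk}\rangle|+2\|EV_j\|_F\|EV_k\|_F\le Cr\sqrt J.$$

Because $\Lambda$ is lower triangular, (14) holds for each leading block. By (16), $I+E_b'$ and $\Lambda_b(I+E_b)\Lambda_b^\top$ differ by rank at most $Cr$, and hence so do their inverses. Using (13), we conclude that

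$$\operatorname{rank}(H_b'-a_ja_kH_b)\le s_0$$

for an integer $s_0\le Cr\le n/2$ that does not depend on $b$.

Choose projections $P_b$ of rank $s_0$ with

$$(H_b'-a_ja_kH_b)(I-P_b)=0. \tag{18}$$

The bounds on $D_b$, the inequality $|\operatorname{tr}(D_bP_b)|\le\sqrt{s_0}\|D_b\|_F$, and the geometric decay in (8) imply

$$\Big|\sum_{b=1}^J\operatorname{tr}\{(H_b-\rho_{jk}I)(I-P_b)\}\Big|\le Cr\sqrt J.$$

The same bound holds for $H_b'$ and $\rho_{jk}'$. Take traces in (18), sum over $b$, and divide by $J(n-s_0)$. This gives

$$|\rho_{jk}'-a_ja_k\rho_{jk}|\le\epsilon(1+a_ja_k),\qquad\epsilon=\frac{Cr}{n\sqrt J}\le\frac14.$$

The case $j=k$ shows that $|a_j^2-1|\le C\epsilon$ for every $j$. Hence $|\rho_{jk}'-\rho_{jk}|\le C\epsilon$ for all $j,k$.

By Step 2, the truth is an explanation with probability at least $0.9$. On that event, $|\tilde R-R|_\infty\le Cr/(n\sqrt J)$. ∎

### A.5 | Proofs of Corollary 1 and Proposition 1

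Suppose $|\tilde R-R|_\infty\le\varepsilon$. The true column $\theta_j$ of $\Theta$ is feasible in (3), so $|\hat\theta_j|_1\le M$. Therefore

$$|\hat\theta_j-\theta_j|_\infty\le M|R\hat\theta_j-e_j|_\infty\le2M^2\varepsilon.$$

Thresholding recovers the signed network when every edge exceeds $4M^2\varepsilon$ in absolute value. Conversely, the two models in Theorem 1(i) have different networks. Both satisfy $\|R\|\le2$ and $\|\Theta\|_1\le2$, and the second has $|\Theta_{12}|\ge\rho_*$. This proves Corollary 1.

For Proposition 1, take $\mathcal K=I$. First use no artifacts. Compare $R=I$ with the uniform mixture that puts correlation $\rho$ on one of $\lfloor v/2\rfloor$ disjoint pairs. The chi-squared divergence is

$$\frac{(1-\rho^2)^{-nT}-1}{\lfloor v/2\rfloor}.$$

It is at most $1/4$ when $\rho^2=c\log(v)/(nT)$, which gives the first assertion.

If $r\ge m/4$, divide the shorter axis of the regional matrices into four groups of size at most $r$. Compare $\rho_{12}=0$ with $\rho_{12}=1/2$, all other correlations being zero.

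Under the first model, redraw region 1 in group 1 and region 2 in group 2, conditionally on the other region, to produce correlation $1/2$. Under the second, redraw region 1 in group 3 and region 2 in group 4 independently. Each change has rank at most $r$, and the two observed laws coincide. Hence $\varepsilon^*\ge1/4$. ∎

## REFERENCES

Anderson, G.W., Guionnet, A. and Zeitouni, O. (2010) *An Introduction to Random Matrices*. Cambridge University Press.

Armstrong, T.B., Weidner, M. and Zeleneev, A. (2023) Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Cai, T., Liu, W. and Luo, X. (2011) A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 594–607.

Candès, E.J. and Plan, Y. (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57, 2342–2359.

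Chandrasekaran, V., Parrilo, P.A. and Willsky, A.S. (2012) Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40, 1935–1967.

Diakonikolas, I. and Kane, D.M. (2023) *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021) Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gordon, Y. (1985) Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 265–289.

He, H. and Cheng, G. (2026) Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hough, J.B., Krishnapur, M., Peres, Y. and Virág, B. (2006) Determinantal processes and independence. *Probability Surveys*, 3, 206–229.

Kundu, S. and Risk, B.B. (2021) Scalable Bayesian matrix normal graphical models for brain functional networks. *Biometrics*, 77, 439–450.

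Lehmann, E.L. and Romano, J.P. (2005) *Testing Statistical Hypotheses*, 3rd edition. Springer.

Loh, P.-L. and Tan, X.L. (2018) High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. *Electronic Journal of Statistics*, 12, 1429–1467.

Martin, R.D., Yohai, V.J. and Zamar, R.H. (1989) Min-max bias robust regression. *Annals of Statistics*, 17, 1608–1630.

Shu, H. and Nan, B. (2019) Estimation of large covariance and precision matrices from temporally dependent observations. *Annals of Statistics*, 47, 1321–1350.

Steinhardt, J., Charikar, M. and Valiant, G. (2018) Resilience: a criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science*.

Sun, H. and Khare, K. (2025) High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

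Zhou, S. (2014) Gemini: graph estimation with matrix variate normal instances. *Annals of Statistics*, 42, 532–562.

Zhu, Y. (2019) How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
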